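# Limits of Cross-Covariance Screening for the Mutually-Exciting Hawkes Process

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Witten and Shojaie (2017) screen the edges of a mutually-exciting linear Hawkes process by thresholding cross-covariances. We ask how many pairs must be retained by any rule that never loses an edge and judges each pair by its two mean intensities and its cross-covariance function. We assume mean intensities bounded above and below, bounded covariances, and compactly supported transfer functions of uniformly Lipschitz shape. Let $\beta$ be the minimum edge strength, and let $\gamma<1$ bound the spectral norm. We show that thresholding retains $O(\beta^{-1}(1-\gamma)^{-1})$ pairs per edge, the square root of the earlier bound. For small $\beta$ and suitable fixed regularity constants, no rule improves on this order when $C\log(1/\beta)\le(1-\gamma)^{-1}\le\exp(\beta^{-1/10})$, even if it knows the cross-covariance exactly at all lags. Sufficiently close to criticality, thresholding ceases to be optimal: a baseline-corrected rule retains $\exp\{O(\beta^{-4})\}$ pairs per edge for every $\gamma$. Any such uniform bound must be exponential in a power of $1/\beta$.

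**MSC 2020 subject classifications:** Primary 60G55; secondary 62M10, 62C20.

**Keywords and phrases:** Hawkes process, sure screening, cross-correlogram, lower bound.

## 1. Introduction

### 1.1. The Mutually-Exciting Hawkes Process

The model of Hawkes (1971) describes event streams $N_1,\dots,N_p$ in which each event can raise the rate of later ones. The conditional intensities are

$$\lambda_j(t)=\mu_j+\sum_{k=1}^p\int_{-\infty}^t\omega_{j,k}(t-u)\,\mathrm dN_k(u),\qquad \mu_j\ge0 .$$

The edge set is $\mathcal E=\{(j,k):\omega_{j,k}\ne0\}$, and the *strength* of an edge is $\Omega_{j,k}=\int\omega_{j,k}$. We work with the stationary process, which exists under the following condition.

**Assumption 1** *The spectral norm of $\mathbf\Omega$ is at most $\gamma<1$.*

Write $\Lambda_j$ for the mean intensity of $N_j$. The *cross-covariance* $V_{j,k}(t)$ is the covariance density of $\mathrm dN_j(u+t)$ and $\mathrm dN_k(u)$, with the atom at $t=0$ removed when $j=k$.

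### 1.2. Screening and Graph Recovery for the Hawkes Process

Chen, Witten and Shojaie (2017), hereafter CWS, observed that $V_{j,k}\ge\Lambda_k\omega_{j,k}$ when all transfer functions are non-negative. Thresholding the cross-covariances at a small level $\zeta$ therefore loses no edge. Their Theorem 1(b) bounds the number of retained pairs by a multiple of $|\mathcal E|\zeta^{-2}(1-\gamma)^{-2}$.

Chen et al. (2017) extended the concentration theory for estimated cross-covariances beyond mutual excitation. Linkerhägner et al. (2026) showed that a covariance score separates parents from non-parents when the kernels are exponential and the coupling is sufficiently weak. Mossel and Sridhar (2026) recover the undirected graph from pairs and triples of events, using kernels that jump at lag zero. In neuroscience, it is common to subtract a slowly varying baseline from the cross-correlogram, assuming that direct effects and common input act on different time scales (Ren et al., 2020; Platkiewicz et al., 2021). We know of no earlier lower bound on the screened set that covers all uses of the cross-covariance function.

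We prove such a bound by constructing a network with many non-adjacent pairs, each having *exactly* the cross-covariance of a true edge in another network. Over a wide range of $\gamma$, the number of these pairs matches an improved upper bound for thresholding. We also show why that range must end. If intensities and covariances are bounded, every edge produces a peak relative to a sufficiently long window, without any assumed separation of time scales.

### 1.3. Organization of Paper

Section 2 defines the rules and states the results. Section 3 gives the examples, Section 4 proves the theorems, and Section 5 discusses what remains open. The lemmas are proved in the Appendix.

## 2. Cross-Covariance Screening Rules

### 2.1. Approach

A *rule* is an arbitrary set $\mathcal A$ of triples. It retains $(j,k)$ when $(\Lambda_j,\Lambda_k,V_{j,k})\in\mathcal A$, where $V_{j,k}$ is the exact function on $\mathbb R$. A rule may depend on all parameters of the model class. It is *sure* if it retains every edge of every process in that class.

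For upper bounds we use two specific rules, which we also allow to act on estimates $\widehat V_{j,k}$:

$$\widehat{\mathcal E}(\zeta)=\{(j,k):\|\widehat V_{j,k}\|_{2,[-B,B]}>\zeta\},\qquad
\widehat{\mathcal E}_{\rm osc}(\zeta)=\{(j,k):\operatorname{osc}_B\widehat V_{j,k}>\zeta\}.$$

Here $\operatorname{osc}_Bf=\sup_{[-B,B]}f-\inf_{[-B,B]}f$. The first rule is that of CWS.

Let $\mathbf R=\sum_{h\ge1}\boldsymbol\omega^{*h}$. We rely on the standard identity (Hawkes, 1971; Bacry and Muzy, 2016)

$$\begin{aligned}V_{j,k}(t)&=\Lambda_kR_{j,k}(t)+\Lambda_jR_{k,j}(-t)+U_{j,k}(t),\\ U_{j,k}(t)&=\sum_z\Lambda_z\int R_{j,z}(t+u)R_{k,z}(u)\,\mathrm du .\end{aligned}\tag{1}$$

The function $U_{j,k}$ is the contribution of common input.

### 2.2. Theoretical Results

**Assumption 2** *For all $j,k$, we have $0<\Lambda_{\min}\le\Lambda_j\le\Lambda_{\max}$ and $|V_{j,k}|\le V_{\max}$.*

**Assumption 3** *The transfer functions satisfy:*

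*(a) $\omega_{j,k}\ge0$;*

*(b) $\Omega_{j,k}\ge\beta$ for all $(j,k)\in\mathcal E$, where $0<\beta<1$;*

*(c) $\omega_{j,k}$ is supported in $(0,b]$ and is Lipschitz on $\mathbb R$ with constant $\theta\,\Omega_{j,k}$.*

Part (c) says that edges become weak by losing amplitude, not width. CWS instead assume $\|\omega_{j,k}\|_2\ge\beta_{\min}$ on edges, a uniform bound $\omega_{\max}$, and a Lipschitz constant $\theta_0$. Their conditions imply ours with $\beta=\beta_{\min}^2/\omega_{\max}$ and $\theta=\theta_0/\beta$. Ours imply theirs with $\beta_{\min}=\beta/\sqrt b$, $\omega_{\max}=\theta b$ and $\theta_0=\theta$. In particular, our lower bound applies to their class.

We regard $\Lambda_{\min},\Lambda_{\max},V_{\max},b,\theta$ as fixed. Constants $c,C>0$ depend only on these, and they are absolute in the constructions. Let $\mathcal P(\beta,\gamma)$ consist of the processes, of any finite dimension and with $\mathcal E\neq\emptyset$, that satisfy Assumptions 1–3. The optimal number of retained pairs per edge is

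$$\mathcal S(\beta,\gamma)=\inf_{\text{sure rules}}\ \sup_{\mathcal P(\beta,\gamma)}\frac{\text{number of retained pairs}}{|\mathcal E|}.$$

**Theorem 1** *Suppose that Assumptions 1–3 hold, that $B\ge b$, and that $\|\widehat V_{j,k}-V_{j,k}\|_{2,[-B,B]}\le\zeta/2$ for all $j,k$. Then*

$$|\widehat{\mathcal E}(\zeta)|\le\frac{C_B\,|\mathcal E|}{\zeta(1-\gamma)},$$

*where $C_B$ may also depend on $B$. If $\zeta\le\Lambda_{\min}\beta/(2\sqrt b)$, then $\mathcal E\subset\widehat{\mathcal E}(\zeta)$.*

The hypothesis on $\widehat V$ is the event in Lemma 3 of CWS. There $\zeta\asymp s^{1/2}T^{-1/6}$, with $s$ the maximum in-degree and $T$ the observation time. On that event, their factor $s^{-1}T^{1/3}(1-\gamma)^{-2}$ improves to $s^{-1/2}T^{1/6}(1-\gamma)^{-1}$.

The main result is a converse for all rules.

**Theorem 2** *There are absolute positive constants $V_0,\beta_0,c_0,C_0$ with the following property. Suppose that $\Lambda_{\min}\le1\le\Lambda_{\max}$, $V_{\max}\ge V_0$, $\theta\ge1$ and $b\ge600$. Let $\beta\le\beta_0$ and $(1-\gamma)^{-1}\ge C_0\log(1/\beta)$. Then some process in $\mathcal P(\beta,\gamma)$ has at least*

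$$c_0\,|\mathcal E|\,\beta^{-1}\min\{(1-\gamma)^{-1},\ \exp(\beta^{-1/10})\}$$

*pairs $(j,k)$ such that*

*(a) neither $(j,k)$ nor $(k,j)$ is an edge;*

*(b) $V_{j,k}$ coincides on all of $\mathbb R$ with the cross-covariance of an edge in another process in $\mathcal P(\beta,\gamma)$.*

*All of these processes have acyclic graphs and unit mean intensities.*

Every sure rule retains all of these pairs. Knowing $p$ does not help, since isolated nodes can be added to make the dimensions equal. The next result shows that some cap on $(1-\gamma)^{-1}$ is necessary in Theorem 2.

**Theorem 3** *Suppose that Assumptions 1–3 hold.*

*(a) For all $j,k,t$ and all $L\ge2$,*

$$V_{j,k}(t)-\min_{|u-t|\le L}V_{j,k}(u)\ \ge\ \Lambda_k\omega_{j,k}(t)-C(\log L)^{-1/4}.$$

*(b) Let $\zeta=\Lambda_{\min}\beta/(4b)$ and $B=\exp(C_1\beta^{-4})$, for a sufficiently large constant $C_1$. If $|\widehat V_{j,k}-V_{j,k}|\le\zeta/4$ on $[-B,B]$ for all $j,k$, then*

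$$\mathcal E\subset\widehat{\mathcal E}_{\rm osc}(\zeta),\qquad|\widehat{\mathcal E}_{\rm osc}(\zeta)|\le\exp(C\beta^{-4})\,|\mathcal E| .$$

*None of the constants depends on $\gamma$.*

Taking $\widehat V=V$ gives the following summary.

**Corollary 1** *Under the conditions of Theorem 2,*

$$\mathcal S(\beta,\gamma)\asymp\frac1{\beta(1-\gamma)}\qquad\text{when}\quad C_0\log(1/\beta)\le\frac1{1-\gamma}\le\exp(\beta^{-1/10}),$$

*and*

$$\exp(\beta^{-1/10})\le\sup_{1/2\le\gamma<1}\mathcal S(\beta,\gamma)\le\exp(C\beta^{-4}).$$

**Remark 1** The proof in CWS applies the Wiener–Hopf equation at negative lags, where it does not hold, and their intermediate inequality (20) can fail. Indeed, for one self-exciting node with strength $\gamma$ and unit mean intensity, the spectrum in (6) below is at least $(1-\gamma+b|\xi|)^{-2}$. Hence $\int V^2\ge c(1-\gamma)^{-3}$ as $\gamma\to1$. Theorem 1 does not use that inequality.

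## 3. Examples

### 3.1. Set-Up

In the constructions, **products and powers of functions or measures denote convolutions**. Let $\delta_\tau$ be the point mass at $\tau$, and let $\mathbb 1_L$ be the indicator of $[-L,L]$. For an interval $I$ of integers, put

$$\phi(t)=(1-|t|)_+,\qquad\psi=\phi^2,\qquad S_I=\sum_{m\in I}\gamma^{2m}\psi^m .$$

A *cell* is an interval $[i,i+1]$ with $i\in\mathbb Z$. Since $\psi^m$ is the density of a sum of $4m$ independent uniform variables on $[-1/2,1/2]$, the following facts are standard.

- **(F1)** The density $\psi^m$ is symmetric, unimodal, supported on $[-2m,2m]$, and bounded by $C/\sqrt m$. Its variance is $m/3$, and its mass outside $[-x,x]$ is at most $2e^{-x^2/(2m)}$. For large $m$, it is at least $c/\sqrt m$ on $[-3\sqrt m,3\sqrt m]$.
- **(F2)** A sum of $r$ independent uniform variables on $[0,1]$ falls in each cell of $[0,r]$ with probability at least $1/r!$.

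We describe networks from effect to cause. A *step* from $x$ to $y$ with weight $a$ and delay $\nu$ means $\omega_{x,y}=\gamma a\,\nu\phi$, where $\nu$ is a probability measure on $[2,599]$. Our networks built from steps will be acyclic, with all weights at least $\beta/\gamma$. The weights leaving any node will sum to at most one, as will the weights entering it.

Choosing $\mu_x=1-\sum_y\Omega_{x,y}>0$ then gives unit mean intensities, and Assumptions 1 and 3 hold. Acyclicity gives $R_{x,y}\le1$, so by (1) and Cauchy–Schwarz,

$$0\le V_{x,y}\le2+\max_zU_{z,z}(0).\tag{2}$$

The weight of a walk is the product of its step weights. Let $\pi_h$ be the largest total weight of the $h$-step walks from $x$ to a single node. If all walks from $x$ to any given node have the same length, then

$$U_{x,x}(0)\le\sum_{h\ge1}\pi_h\|\phi^h\|_2^2\le C\sum_{h\ge1}\pi_hh^{-1/2}.\tag{3}$$

A *lane* of width $W=2^w$ is a sequence of layers with butterfly wiring. Each layer has labels $0,\dots,W-1$, written in binary. From label $x$ in layer $i$, steps of weight $1/2$ lead to the two labels in layer $i+1$ that agree with $x$ outside digit $i\bmod w$. All steps between two given layers have the same delay. After $h$ steps from one node, the weight is uniform on $\min(2^h,W)$ labels. A lane of width one is a path with unit weights.

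### 3.2. A Network with Many Correlated Non-Edges

Under the conditions of Theorem 2, let $n$ be the largest power of two not exceeding $\min\{(1-\gamma)^{-1},\exp(\beta^{-1/10})\}/200$. Put $K=\log_2n$. Then

$$\gamma^{100n}\ge1/2,\qquad K\le2\beta^{-1/10}.\tag{4}$$

The constant $\beta_0$ is chosen last. We may therefore take $\beta$ as small, and $K$ as large, as any absolute constant requires.

Let $W_0=2^{w_0}$ be the largest power of two not exceeding $\sqrt n/(M\beta)$, where the absolute constant $M\ge1$ is fixed in Section A.5. For $C_0$ large, $w_0\le n$. Let $\mathcal N_0$ be a lane of width $W_0$, with layers $0,\dots,6n$ and delays $\delta_2$. Since $W_0\ge\sqrt n$, (2) and (3) bound its covariances by an absolute constant. Thus $\mathcal N_0\in\mathcal P(\beta,\gamma)$.

Take $j$ in a layer $i\le n$ and $k$ in layer $i+2\ell$, where $\ell$ is an integer in $[\sqrt n/8,\sqrt n/4]$. Require their labels to differ in digit $(i-1)\bmod w_0$.

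For $r<w_0$, walks from $j$ and $k$ cannot meet in layer $i+r$, because neither has changed that digit. For $r\ge\max(2\ell,w_0)$, the weight from $j$ is uniform on that layer, which therefore contributes $W_0^{-1}\delta_{4\ell}(\gamma\phi)^{2r-2\ell}$ to (1). It follows that $V_{j,k}$ has the form

$$F=W_0^{-1}\delta_\tau S_{[m',m'']},\qquad 0\le\tau\le\sqrt n,\quad\sqrt n/8\le m'\le n,\quad4n\le m''\le6n,\tag{5}$$

with $\tau,m',m''$ integers.

These pairs are non-adjacent. There are at least $cn^{3/2}W_0^2$ of them, whereas $|\mathcal E|=12nW_0$. Their number is thus at least $c|\mathcal E|n/\beta$.

### 3.3. Further Consequences of the Examples

*Thresholding near criticality.* Formula (5) does not need the cap $n\le\exp(\beta^{-1/10})$. Drop the cap, and replace $\beta$ by a small $\zeta$ in the definition of $W_0$. Then (F1) gives $F\ge cM\zeta$ on $[-1,1]$. Taking $M$ large shows that Theorem 1 is attained in order whenever $(1-\gamma)^{-1}\ge C\log(1/\zeta)$. By Theorem 3, thresholding is therefore suboptimal by an unbounded factor as $\gamma\to1$.

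*The error term in Theorem 3(a).* Unimodality gives $\|(\psi^m)'\|_\infty\le2\|\phi^m\|_\infty^2\le C/m$, so $|F'|\le C\beta K/\sqrt n$. Take $n\asymp\exp(\beta^{-1/10})$ and $L=n^{1/4}$. Then $F$ changes by $o(\beta)$ over distance $L$, yet Section 4.4 realizes it on an edge of strength $\beta$. So the error term cannot be replaced by $o\{(\log L)^{-10}\}$.

*Smaller values of $\gamma$.* Let one node excite two groups of $\lfloor1/(8\beta)\rfloor$ nodes, through $\sqrt\beta\,\delta_2\phi$ and $\sqrt\beta\,\delta_5\phi$ respectively, with unit mean intensities. The spectral norm is at most $1/2$. Pairs across the groups have cross-covariance $\beta\delta_3\psi$, as does an isolated edge with that transfer function. Hence $\mathcal S(\beta,\gamma)\ge c/\beta$ for small $\beta$ and all $\gamma\ge1/2$. In the range $2\le(1-\gamma)^{-1}<C_0\log(1/\beta)$, thresholding is therefore optimal within a factor $O(\log(1/\beta))$.

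## 4. Proofs of Theoretical Results

### 4.1. Covariance Identities

Let $\mathbf D=\operatorname{diag}(\Lambda_j)$, and let a tilde denote the Fourier transform. Equation (1) gives

$$\tilde{\mathbf V}+\mathbf D=(\mathbf I-\tilde{\boldsymbol\omega})^{-1}\mathbf D(\mathbf I-\tilde{\boldsymbol\omega}^*)^{-1},\tag{6}$$

and the Wiener–Hopf equation

$$\mathbf V(t)=\boldsymbol\omega(t)\mathbf D+(\boldsymbol\omega*\mathbf V)(t),\qquad t\ge0 .\tag{7}$$

All terms in (1) are continuous and non-negative. In particular,

$$\sum_z\Lambda_z\|R_{j,z}\|_2^2=U_{j,j}(0)\le V_{\max}.\tag{8}$$

### 4.2. Technical Lemmas

The first three lemmas serve the upper bounds.

**Lemma 1** *Under Assumptions 1–3, for $B\ge b$,*

$$\sum_{j,k}\max_{|t|\le B}V_{j,k}(t)\le C_B|\mathcal E|/(1-\gamma).$$

**Lemma 2** *Let $(f_u)_{0\le u\le L}$ be a continuous curve in a real Hilbert space, with $0\le\langle f_u,f_{u'}\rangle\le V_{\max}$ for all $u,u'$. For each $\eta>0$ there is a probability density $\rho\le e^{V_{\max}/\eta}/L$ on $[0,L]$ such that, for $\vartheta\sim\rho$ and every vector $g$,*

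$$\operatorname{Var}\langle g,f_\vartheta\rangle\le\eta\|g\|^2 .$$

Lemma 2 is an elementary instance of the known principle that covariance can be reduced at a bounded cost in entropy (Eldan, 2020). Our use of it was suggested by the almost-periodicity method of Croot and Sisask (2010).

**Lemma 3** *Under Assumptions 1–3, for $0<\zeta\le B$, at most $CB^8\zeta^{-10}|\mathcal E|$ pairs have $\operatorname{osc}_BV_{j,k}\ge\zeta$.*

For the lower bound, retain the parameters of Section 3.2. Put $m_0=128$ and $\tau_0=2m_0+3$. The edge to be concealed has transfer function

$$\omega_0=\beta\,\delta_{\tau_0}\psi^{m_0+1}.$$

This is a step of weight $\beta/\gamma$, and its support is $[1,4m_0+5]$. We surround its peak with common input to make a wider profile, surround that profile in turn, and continue until we reach $F$.

Two kinds of common input suffice. Let $I=[m,m+d)$ be an integer interval with $m\ge m_0$ and $m+d\le\min(2n,64m^2)$. Let $0\le l\le12m$ be an integer, and let $C_*$ be a large absolute constant.

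- A *point term on $I$* is $\alpha\,\delta_\tau\psi^lS_I$, where $|\tau|\le16m$ and $\beta^2/m\le\alpha\le C_*\beta/\sqrt{m+d}$.
- A *spread term on $I$* is $Q\psi^lS_I/\|S_I\|_1$, where $m/(2K)\le d\le m$ and $Q$ is $m$-admissible.

Here a function $Q$ is *$m$-admissible* if

1. $0\le Q\le C_*\beta$, and $Q$ vanishes outside $[-8m,8m]$;
2. $Q\le\beta/m$ outside $[-3K\sqrt m,3K\sqrt m]$;
3. the integral of $Q$ over each cell is either zero or at least $\beta^{m/8}$.

The last condition allows us to realize $Q$ without any edge weaker than $\beta$.

**Lemma 4** *Given $O(K^2)$ terms, there is an acyclic process in $\mathcal P(\beta,\gamma)$ with unit mean intensities and with $\omega_{j,k}=\omega_0$, such that*

$$V_{j,k}=\omega_0(\delta_0+V_{k,k})+\text{the sum of the terms},\qquad V_{k,k}=\sum_{h\ge1}\kappa_h\gamma^{2h}\psi^h .$$

*The coefficients satisfy $0\le\kappa_h\le CK^3\beta^{2/3}h^{-1/2}$. Each term makes a separate additive contribution to $(\kappa_h)$. For a term on $[m,m+d)$, that contribution vanishes for $h\ge m+d$. Among $h\ge2K$, it is constant on $h<m$ and on $m\le h<m+d$. For a point term, it depends only on the interval.*

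Define blocks $I_i=[m_i,m_{i+1})$ by $m_{i+1}=m_i+d_i$, where $d_i$ is the largest power of two not exceeding $\max(1,m_i/K)$. Stop at the first index $i_*$ with $m_{i_*}\ge n$. We abbreviate the subscript $i_*$ to $*$. Since $d_i>m_i/(2K)$, we have $i_*=O(K^2)$.

Set $\bar\kappa_h=K^{-3}$ for $1\le h<m_0$, and $\bar\kappa_h=K^{-3}d_i^{-1/2}$ for $h\in I_i$. Let

$$H=\delta_0+\sum_{1\le h<m_*+d_*}\bar\kappa_h\gamma^{2h}\psi^h .$$

**Lemma 5** *For suitable absolute constants $M$ and $C_*$, and every $F$ of the form (5), the function $F-\omega_0H$ is a sum of $O(K^2)$ terms on subintervals of $[m_0,m_*+d_*)$.*

### 4.3. Proof of Theorem 1

**Proof.** A retained pair has $\|V_{j,k}\|_{2,[-B,B]}>\zeta/2$, and hence $\max_{|t|\le B}V_{j,k}(t)>\zeta/\sqrt{8B}$. Lemma 1 bounds the number of such pairs.

For an edge, (1) gives $\|V_{j,k}\|_{2,[-B,B]}\ge\Lambda_{\min}\beta/\sqrt b$. If this is at least $2\zeta$, the edge is retained. □

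### 4.4. Proof of Theorem 2

**Proof.** By Section 3.2, it suffices to realize each $F$ in (5) on an edge. Start with the terms in Lemma 5. We must add terms that sum to $\omega_0(H-\delta_0-V_{k,k})$, although $V_{k,k}$ itself depends on what we add.

Cut $[1,m_*+d_*)$ at every integer up to $2K$, at the block endpoints, and at the endpoints of all intervals used in Lemma 5. This gives $O(K^2)$ pieces. For each piece $I$, reserve one point term on $I$, or on $\{m_0\}$ if $I$ lies below $m_0$.

By Lemma 4, the sequence $(\kappa_h)$ is now determined, whatever coefficients and shifts the reserved terms receive. It is constant on each piece and vanishes beyond them. Since $K^6\beta^{2/3}\to0$ by (4), we also have $\kappa_h\le\bar\kappa_h/2$. Therefore

$$\omega_0(H-\delta_0-V_{k,k})=\sum_I\alpha_I\,\delta_{\tau_0}\psi^{m_0+1}S_I,\qquad\beta\bar\kappa_h/2\le\alpha_I\le\beta\bar\kappa_h\quad(h\in I).$$

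For $I=[m,m+d)\subset I_i$, these bounds give $\beta^2/m\le\alpha_I\le\beta/\sqrt{m+d}$. The summand is thus a point term on $I$. For $I=\{h\}$ with $h<m_0$, it is a point term on $\{m_0\}$, because

$$\psi^{m_0+1}S_{\{h\}}=\gamma^{2(h-m_0)}\psi^{h+1}S_{\{m_0\}}.$$

Use these summands as the reserved terms. Lemma 4 then gives $V_{j,k}=\omega_0H+(F-\omega_0H)=F$. □

### 4.5. Proof of Theorem 3

**Proof.** For (a), we may assume that $L$ is large, since $\Lambda_k\omega_{j,k}\le V_{\max}$. We show that $U_{j,k}$ cannot have a deep isolated dip at $t$. Products in this proof are pointwise.

*A random shift.* On $\{1,\dots,p\}\times\mathbb R$, let $\mathrm dy$ be counting measure times Lebesgue measure, and let $\Lambda(y)$ be the mean intensity at the node of $y$. For $x=(j,t)$ and $y=(z,u)$, put $g_x(y)=R_{j,z}(t-u)$. In $L^2(\Lambda(y)\mathrm dy)$ we have

$$\langle g_{(j,t)},g_{(k,u)}\rangle=U_{j,k}(t-u),\qquad\|g_x\|^2\le V_{\max}.$$

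Apply Lemma 2 to $f_u=g_{(k,u)}$ with $\eta=2V_{\max}/\log L$. Then $\|\rho\|_2\le L^{-1/4}$. Let $\vartheta,\vartheta'$ be independent with density $\rho$, and set

$$\bar f=\mathbb Ef_\vartheta,\qquad\sigma=\eta^{-1/4}\bar f .$$

By (8) and Cauchy–Schwarz, $\bar f\le CL^{-1/4}$ pointwise. Hence $0\le\sigma\le1$ for large $L$.

*A stopped walk.* Since $\mathbf\Omega\boldsymbol\Lambda\le\boldsymbol\Lambda$, the function $\omega_{j,z}(t-u)\Lambda_z/\Lambda_j$ is a sub-Markov transition density from $(j,t)$ to $(z,u)$. Started at $x$, this chain has occupation density $g_x(y)\Lambda(y)/\Lambda(x)$, not counting its initial position.

At each arrival at a point $y$, stop the chain with probability $\sigma(y)$. Write $g'_x(y)\Lambda(y)/\Lambda(x)$ for the occupation density up to and including the stopping time. Then $0\le g'_x\le g_x$, and

$$g_x=g'_x+\int g'_x(y)\sigma(y)\,g_y\,\mathrm dy,\qquad\langle g'_x,\sigma\rangle\le\Lambda_{\max}.\tag{9}$$

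The identity is the Markov property. The inequality holds because the probability of stopping is at most one.

*Comparison.* Take $x=(j,t+\vartheta)$. Since $\langle g'_x,f_\vartheta\rangle\ge0$, (9) yields

$$\langle g_x,f_\vartheta-\bar f\rangle\ge-\Lambda_{\max}\eta^{1/4}+\int g'_x(y)\sigma(y)\langle g_y,f_\vartheta-\bar f\rangle\,\mathrm dy .$$

By Cauchy–Schwarz and Lemma 2, the expectation of the integral is at most

$$\Big(\mathbb E\int g_x(y)^2\mathrm dy\Big)^{1/2}\Big(\int\sigma(y)^2\operatorname{Var}\langle g_y,f_\vartheta\rangle\,\mathrm dy\Big)^{1/2}\le C\eta^{-1/4}\eta^{1/2}$$

in absolute value. Consequently,

$$\mathbb E\,U_{j,k}(t+\vartheta-\vartheta')\le U_{j,k}(t)+C\eta^{1/4}.$$

At the same random lag, the other two terms of (1) have expectation at most $C\|\rho\|_2$, by (8). Therefore

$$\min_{|u-t|\le L}V_{j,k}(u)\le U_{j,k}(t)+C(\log L)^{-1/4}.$$

Since $V_{j,k}(t)\ge\Lambda_k\omega_{j,k}(t)+U_{j,k}(t)$, part (a) follows.

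For (b), an edge has $\Lambda_k\omega_{j,k}(t)\ge4\zeta$ at some $t\in(0,b]$. Part (a) with $L=B-b$ gives $\operatorname{osc}_BV_{j,k}\ge2\zeta$ when $C_1$ is large. The edge is therefore retained. Every retained pair has $\operatorname{osc}_BV_{j,k}\ge\zeta/2$, so Lemma 3 gives the size bound. □

## 5. Discussion

In the range of Corollary 1, the simple threshold of CWS is optimal up to a constant among all cross-covariance rules. Closer to criticality, baseline correction removes the dependence on $\gamma$, but its worst-case cost is exponential in a power of $1/\beta$. We have placed that power between $1/10$ and $4$, and have not determined it.

The lower bound does not cover procedures that also use auto-covariances, higher cumulants, or other nodes. The upper bounds are conditional on the stated accuracy of $\widehat V$, and we make no new claim about the observation time needed to reach that accuracy.

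## Appendix A: Technical Proofs

### A.1. Proof of Lemma 1

**Proof.** Isolated nodes contribute nothing, so assume $p\le2|\mathcal E|$. For a real vector $x\ge0$, put $y=(\mathbf I-\tilde{\boldsymbol\omega}^*)^{-1}x$. Since $\|\tilde{\boldsymbol\omega}\|\le\gamma$,

$$\operatorname{Re}x^{\mathrm T}y=\operatorname{Re}y^*(\mathbf I-\tilde{\boldsymbol\omega})y\ge(1-\gamma)\|y\|^2 .$$

Thus, by (6),

$$x^{\mathrm T}\tilde{\mathbf V}x\le\frac{\Lambda_{\max}}{1-\gamma}\operatorname{Re}x^{\mathrm T}(\mathbf I-\tilde{\boldsymbol\omega})^{-1}x .$$

Integrate over frequency against the standard Cauchy density. Because every $\boldsymbol\omega^{*h}$ is supported on positive lags, we obtain

$$\int e^{-|t|}x^{\mathrm T}\mathbf V(t)x\,\mathrm dt\le\frac{\Lambda_{\max}}{1-\gamma}x^{\mathrm T}(\mathbf I-\mathbf A)^{-1}x,\qquad\mathbf A=\int e^{-t}\boldsymbol\omega(t)\,\mathrm dt .$$

Assumption 3(c) gives $\omega_{j,k}\le\theta b\,\Omega_{j,k}$. At least half the mass of each transfer function therefore lies beyond $1/(2\theta b)$. Hence $0\le\mathbf A\le(1-c)\mathbf\Omega$ entrywise, and $\|(\mathbf I-\mathbf A)^{-1}\|\le C$.

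The matrix $\mathbf M=\int_{-B}^B\mathbf V$ is symmetric with non-negative entries, so its norm is attained at a non-negative vector. It follows that $\|\mathbf M\|\le C_B/(1-\gamma)$.

For $0\le t\le B$, (7) gives $\mathbf V(t)\le\theta b\,\mathbf\Omega(\mathbf D+\mathbf M)$ entrywise. The entries on the right sum to at most $C_Bp/(1-\gamma)$. Negative lags follow from $V_{j,k}(-t)=V_{k,j}(t)$. □

### A.2. Proof of Lemma 2

**Proof.** Consider

$$G(h)=\log\int_0^Le^{\langle h,f_u\rangle}\mathrm du-\eta\|h\|^2/2 .$$

A maximizing sequence is bounded, so it has a weakly convergent subsequence. By dominated convergence and weak lower semicontinuity of the norm, the limit $h$ is a maximizer.

Let $\rho(u)\propto e^{\langle h,f_u\rangle}$. The second derivative of $G$ in direction $g$ is $\operatorname{Var}\langle g,f_\vartheta\rangle-\eta\|g\|^2$, which must be non-positive. The first derivative gives $\eta h=\mathbb Ef_\vartheta$. Hence $0\le\langle h,f_u\rangle\le V_{\max}/\eta$, which bounds $\rho$. □

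### A.3. Proof of Lemma 3

**Proof.** Let $\xi_0=c\zeta/B\le1$, and suppose $|\xi|\ge\xi_0$. For any phase $a$ and any $0<\epsilon\le1$, the set of $t\in[0,b]$ for which $\xi t-a$ lies within $\epsilon$ of $2\pi\mathbb Z$ has length at most $\epsilon(b+4/\xi_0)$. If $\epsilon$ is a small multiple of $\xi_0$, this set carries at most half the mass of $\omega_{j,k}$. Hence $|\tilde\omega_{j,k}(\xi)|\le(1-c\xi_0^2)\Omega_{j,k}$.

So $\mathbf G=(\mathbf I-\tilde{\boldsymbol\omega})^{-1}$ has norm at most $C\xi_0^{-2}$ at these frequencies. By (6), $\tilde{\mathbf V}=\mathbf G\tilde{\boldsymbol\omega}\mathbf D\mathbf G^*+\mathbf D(\mathbf G\tilde{\boldsymbol\omega})^*$, and thus $\|\tilde{\mathbf V}\|_F\le C\xi_0^{-4}\|\tilde{\boldsymbol\omega}\|_F$. Cauchy–Schwarz, Plancherel's identity and Assumption 3(c) give

$$\sum_{j,k}\Big(\int_{|\xi|\ge\xi_0}|\tilde V_{j,k}|\Big)^2\le C\xi_0^{-8}\int(1+\xi^2)\|\tilde{\boldsymbol\omega}\|_F^2\,\mathrm d\xi\le C\xi_0^{-8}|\mathcal E|.\tag{10}$$

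By (1), (8) and Plancherel's identity, $\int_{-1}^1|\tilde V_{j,k}|\le C$. Fourier inversion now yields

$$\operatorname{osc}_BV_{j,k}\le CB\xi_0+\int_{|\xi|\ge\xi_0}|\tilde V_{j,k}| .$$

The first term is at most $\zeta/2$ if the constant in $\xi_0$ is small. The count follows from (10). □

### A.4. Proof of Lemma 4

**Proof.** Start with nodes $j,k$ and the edge $\omega_{j,k}=\omega_0$. We attach *modules*, which share no nodes other than $j$ and $k$. Put $q=\beta^{1/3}$.

*Step 1: one module.* Fix $I=[m,m+d)$, the integer $l$, and a width $W=2^w$ with $\sqrt{m+d}\le W\le32m$. A module has a source and two arms.

The *source* is a lane of width $W$, with $d$ layers and delays $\delta_2$.

The *$k$-arm* has $m$ steps. It begins with a step of weight $q$ from $k$ to the root of a binary tree of depth $w$, whose steps have weight $1/2$. The leaves form the first layer of a lane of width $W$. A final step of weight $1/2$ joins each label at the end of this lane to the same label in the first source layer.

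The *$j$-arm* has $m+2l$ steps. It is built in the same way from $j$, with two stages inserted between the tree and the lane.

- *Delay stage (optional).* For $i=w-1,\dots,0$ in turn, run parallel lanes of width $2^i$ for $\lceil2^i/256\rceil$ steps, one lane for each value of digits $i,\dots,w-1$. In lanes where digit $i$ is one, add a total delay of $2^i$, divided equally among the steps. A walk that leaves this stage with label $x$ has gained delay $x$. The weight remains uniform over the labels.
- *Attenuation stage.* Fix an integer $1\le r\le m/2$. Label $x$ follows a private path of $r$ steps, each of weight $a_x^{1/r}$, where $a_x\in[\beta^{r/2},2^{-r}]$. We also allow $a_x=0$, by omitting the path. The first step has an extra random delay with law $\nu_x$ on $[0,1]$.

The delay stage takes at most $m/8+w$ steps. Since $3w+2\le3m/8$ for $m\ge128$, at least $w$ steps remain for the lane. The label on reaching the source is therefore uniform and independent of $x$.

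Give every step of the $j$-arm base delay $18$, and every step of the $k$-arm delay $\{18(m+2l)-\tau\}/m$. For $|\tau|\le16m$, all delays lie in $[2,599]$.

At a node in source layer $i\in\{0,\dots,d-1\}$, the responses through the $k$-arm and the $j$-arm are, apart from deterministic shifts that differ by $\tau$,

$$\frac q{2W}(\gamma\phi)^{m+i}\qquad\text{and}\qquad\frac q{2W^2}(\gamma\phi)^{m+2l+i}\sum_xa_x\delta_x\nu_x .$$

By (1), the two arms contribute

$$\frac{q^2\gamma^{2l}}{4W^2}\,\delta_\tau\Big(\sum_xa_x\delta_x\nu_x\Big)\psi^lS_I\tag{11}$$

to $V_{j,k}$. Without the delay stage, the factors $\delta_x$ are absent. The walks from $j$ that pass through $k$ contribute $\omega_0(\delta_0+V_{k,k})$ in total.

*Step 2: realizing the terms.* For small $\beta$, the intervals $[\beta^{r/2},2^{-r}]$, with $r\le m/2$ a power of two, cover $[\beta^{m/8},1/2]$.

For a point term, omit the delay stage and let $W$ be the least power of two that is at least $\sqrt{m+d}$. Take $\nu_x=\delta_0$ and $a_x=4W\alpha/(q^2\gamma^{2l})$ for all $x$. This value lies in $[\beta^{m/8},C\beta^{1/3}]$, so one module suffices.

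For a spread term, let $W_1$ and $W_2$ be the least powers of two that are at least $\min(6K\sqrt m,16m)$ and $16m$, respectively. Use width $W_1$ for the cells in $[-W_1/2,W_1/2]$, and width $W_2$ for the others. In each case take $\tau=-W/2$.

If the cell $[\tau+x,\tau+x+1]$ has $Q$-mass $Q_x>0$, let $\nu_x$ be the normalized restriction of $Q$, translated to $[0,1]$. Set

$$a_x=\frac{4W^2Q_x}{q^2\gamma^{2l}\|S_I\|_1}.$$

By (4), $d/2\le\gamma^{2l}\|S_I\|_1\le d$. For both widths, admissibility gives

$$\beta^{m/8}\le a_x\le CK^3\beta^{1/3}\le1/2 .$$

Group the cells by width and by a suitable power of two $r$. By (11), the resulting $O(K)$ modules produce the term exactly.

There are $O(K^3)$ modules in all, and $K^3q\to0$. Thus the weights leaving $j$ and $k$ sum to at most one. The other weight conditions of Section 3.1 hold by construction.

*Step 3: the covariance of $k$.* All walks from $k$ to a given node have the same length and delay. Hence $V_{k,k}$ has the stated form. A module contributes to $\kappa_h$ the amount

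$$q^22^{1-h}\quad(h\le w+1),\qquad q^2/W\quad(w+1<h<m),\qquad q^2/(4W)\quad(h\in I),$$

and zero afterwards. Each value is at most $Cq^2h^{-1/2}$, and $w+1<2K$. This proves the assertions about $(\kappa_h)$.

*Step 4: bounded covariances.* Start at a node $x\notin\{j,k\}$. The sequence $\pi_h$ in (3) is non-increasing, because incoming weights sum to at most one. We claim that

$$\pi_h\le C(h^{-1}+W^{-1}).\tag{12}$$

Suppose first that at least half of the first $h$ steps lie outside the delay stage. Then $h'\ge h/8-1$ consecutive steps lie within one of the tree, the attenuation stage, the arm's lane, or the source. These steps reduce the largest weight to at most $\max(2^{-h'},1/W)$.

Otherwise, at least $h/2$ steps lie in the delay stage. Its successive lane lengths halve until they equal one, and at most nine equal one. So one of the first two lanes visited there accounts for $h'\ge h/6-3$ steps. That lane has width at least $h'$, and so reduces the largest weight to at most $1/h'$. This proves (12).

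Walks from $x$ have length at most $25W^2$. Hence (3) and (12) give $U_{x,x}(0)\le C$. Finally, the triangle inequality gives

$$U_{x,x}(0)^{1/2}\le\sum_y\Omega_{x,y}\{1+U_{y,y}(0)^{1/2}\}.$$

Apply this first to $x=k$ and then to $x=j$. By (2), all covariances are bounded by an absolute constant $V_0$. □

### A.5. Proof of Lemma 5

**Proof.** Put $Z_i=S_{I_i}/\|S_{I_i}\|_1$, so that $Z_0=\psi^{m_0}$. Since $d_{i+1}\in\{d_i,2d_i\}$, we have

$$Z_{i+1}=Y_iZ_i,$$

where $Y_i$ is either $\psi^{d_i}$ or a mixture of $\psi^{d_i}$ and $\psi^{2d_i}$ with weights in $[1/3,2/3]$. Write

$$H=H_0+\sum_{i=1}^{i_*}\varepsilon_iZ_i,\qquad0\le\varepsilon_i\le K^{-3}\sqrt{d_i},$$

where $H_0$ collects $\delta_0$ and the exponents $h\le m_0$.

We use two elementary bounds. The first is

$$Y_i\le Cd_i^{-1/2}\,\mathbb 1_{2\sqrt{d_i}}Y_i.\tag{13}$$

For $|t|\ge2\sqrt{d_i}$, this follows from unimodality. For smaller $|t|$, the convolution on the right is at least $3/8$ by Chebyshev's inequality, and (F1) applies.

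Second, either $d_i=1$ or $d_i\le m_i/K$. So $(8d_i+2)!\le2^{Cm_i}$, and for small $\beta$,

$$\beta^2\,2^{-Cm_i}/(8d_i+2)!\ \ge\ \beta^{m_i/8}.\tag{14}$$

*Step 1: from the edge to a profile of width $\sqrt n$.* Let $\chi_L(t)=\cos\{\pi t/(2L)\}$ on $[-L,L]$, and zero elsewhere. This function dominates the cosine on $[-3L,3L]$. Convolution with $\psi$ multiplies the cosine by a factor of at least $1-\pi^2/(24L^2)$. Hence

$$\chi_L\psi\ge e^{-1/L^2}\chi_L\qquad(L\ge1).\tag{15}$$

Define $P_i=\alpha_i\chi_{L_i}$, where

$$L_i=\min\{7m_i,\lceil\sqrt{Km_i}\rceil,\lceil\sqrt n\rceil\},\qquad\alpha_0=7\beta,\qquad\alpha_{i+1}=\alpha_i\exp(2d_i/L_i^2+K^{-2}).$$

The radii are non-decreasing, and $L_0=7m_0$. Moreover,

$$\sum_{i<i_*}\frac{d_i}{L_i^2}\le\sum_{i<i_*}d_i\Big(\frac1{m_i^2}+\frac1{Km_i}+\frac1n\Big)\le C .$$

Thus $\alpha_i\le C_2\beta$ for an absolute constant $C_2$ that does not depend on $M$.

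For $0\le i<i_*$, set

$$Q_i=P_{i+1}Y_i-P_i-\varepsilon_{i+1}\omega_0Y_i .$$

By (15), $P_i\le e^{-1/K^2}P_{i+1}Y_i$.

Next, $2\sqrt{d_i}+5m_0\le6L_{i+1}/7$. This follows from $L_i\ge7m_0$ when $d_i=1$, and from $L_i\ge\sqrt{Kd_i}$ otherwise. Therefore $\omega_0\mathbb 1_{2\sqrt{d_i}}\le CP_{i+1}$, and (13) gives $\varepsilon_{i+1}\omega_0Y_i\le CK^{-3}P_{i+1}Y_i$. We conclude that

$$(2K^2)^{-1}P_{i+1}Y_i\le Q_i\le P_{i+1}Y_i.\tag{16}$$

We check that $Q_i$ is $m_i$-admissible. It is at most $C_2\beta$, and its support has radius at most $L_{i+1}+4d_i\le8m_i$. Outside $[-3K\sqrt{m_i},3K\sqrt{m_i}]$, (F1) bounds it by $C\beta e^{-K^2}\le\beta/m_i$. Finally, for integer $L$,

$$\chi_L\ge L^{-1}\sum_{v\in\mathbb Z,\ |v|<L}\delta_v\phi,$$

and both sides have the same support. By (16) and (F2), every non-zero cell mass of $Q_i$ is at least $\beta/\{6K^2L_{i+1}(8d_i+2)!\}$. This suffices by (14).

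At the smallest scale, put $Q_{-1}=P_0-\beta\delta_{\tau_0}\psi H_0$. The subtracted function is at most $\beta$, since $\psi\le2/3$ and $H_0$ has mass at most $3/2$. It is supported in $[-5m_0,5m_0]$, where $P_0\ge2\beta$. Thus $P_0/2\le Q_{-1}\le P_0$, and $Q_{-1}$ is $m_0$-admissible.

The definitions telescope to

$$P_*Z_*=\omega_0H+Q_{-1}Z_0+\sum_{0\le i<i_*}Q_iZ_i.\tag{17}$$

*Step 2: from this profile to part of $F$.* Write $d=d_*$ and $A=n/d$, an integer not exceeding $2K$. The exponents in $[m_*+n,m_*+2n)$ contribute to $F$ the function

$$F_1=\sum_{a=A}^{2A-1}c_a\,\delta_\tau\psi^{ad}Z_*,\qquad\frac d{2W_0}\le c_a\le\frac d{W_0}.$$

Let $J=\lceil K\sqrt n\rceil$ and $f_0=\delta_\tau$. For $1\le v<2A$, split $f_{v-1}\psi^d=f_v+g_v$ into its restrictions to $[-J,J]$ and to the complement. Then

$$\delta_\tau\psi^{ad}=f_a+\sum_{v=1}^ag_v\psi^{(a-v)d}.\tag{18}$$

We have $f_v+g_v\le\delta_\tau\psi^{vd}$. Unimodality and the tail bound in (F1) therefore give $\|g_v\|_\infty\le e^{-cK^2}$. For $A\le a<2A$, it follows from (18) and (F1) that $f_a\ge c/\sqrt n$ on the support of $P_*$. Hence $\sum_ac_af_a\ge cM\beta$ there.

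Fix $M$ so that $cM\ge2C_2$. Then $Q^\circ=\sum_ac_af_a-P_*$ lies between $\frac12\sum_ac_af_a$ and $\sum_ac_af_a$, and

$$F_1=P_*Z_*+Q^\circ Z_*+\sum_{a=A}^{2A-1}\sum_{v=1}^ac_ag_v\,\psi^{(a-v)d}Z_*.\tag{19}$$

We check that $Q^\circ$ and each $c_ag_v$ are $m_*$-admissible. The former is at most $CM\beta$ and is supported in $[-J,J]$. The latter are at most $CM\beta\sqrt n\,e^{-cK^2}\le\beta/m_*$ and are supported in $[-J-2d,J+2d]$. This gives conditions 1 and 2 for a large $C_*$.

For condition 3, note that $2J\le d$ and that $\psi$ has mass $1/24$ on $[1,2]$. So $\psi^d$ has mass at least $24^{-2J}/2$ on $[2J,2d]$. By unimodality, $f_1\ge2^{-CJ}$ on $[-J,J]$. Each later step reduces the infimum on this interval by a factor of at most four, because $\psi^d$ has mass at least $1/4$ on $[0,J]$. Consequently,

$$2^{-CJ}\mathbb 1_J\le f_v\le\mathbb 1_J\qquad(1\le v<2A).$$

By (F2), every non-zero cell mass of $f_v$ or $g_v$ is at least $2^{-CJ}/(4d+1)!$. For $g_1$, this uses the fact that $\tau$ is an integer. Since $c_a\ge\beta$, (14) gives condition 3.

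Also $(a-v)d\le2n\le12m_*$. Thus (17) and (19) express $F_1-\omega_0H$ as a sum of $O(K^2)$ spread terms.

*Step 3: the rest of $F$.* Divide the exponents of $F-F_1$ into a bounded number of intervals $[m,m+d')$ with $d'\le n/4$.

If $m\le n/2$, then $W_0^{-1}\delta_\tau S_{[m,m+d')}$ is a point term, because $m\ge\sqrt n/8$ and $W_0^{-1}\asymp M\beta/\sqrt n$. If $m>n/2$, put $l=m-n/2\le6n$ and write

$$S_{[m,m+d')}=\gamma^{2l}\psi^lS_{[n/2,\,n/2+d')}.$$

This again gives a point term. All intervals used lie in $[m_0,m_*+d_*)$, which completes the proof. □
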